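\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cplx}{\mathbb{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\aut}{\operatorname{aut}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title{Parametric Markov Chains:\\ Realizable Closed Forms and Their State Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parametric Markov chain, the probability of reaching a goal is a rational function of the parameters. We study the inverse problem for chains whose transition probabilities are linear in parameters ranging over an open polytope. We ask (1) which rational functions occur, (2) how many states they need, and (3) how hard it is to recognize them. Our answers to (1) and (2) use one quantity, the angle $\theta$ of the largest complex sector around the polytope in which the reduced numerators of $f$ and $1-f$ have no zero. A non-constant function $f$ with values in $(0,1)$ occurs if and only if $\theta>0$. If the number of facets is fixed, the least number of states is polynomially equivalent to $\deg(f)+1/\theta$, whatever the coefficients of $f$ are. The main tool is a P\'olya-type theorem whose degree bound does not involve the coefficients: a real form of degree $d$ in $m$ variables without zeros in the sector of angle $\theta$ around the positive orthant divides a non-zero form of degree $(md)^{O(m)}\theta^{-3}$ with non-negative coefficients. For functions given in reduced form, problem (3) is $\forall\Real$-complete, and it is in P for a fixed number of parameters. We also determine, up to a polynomial, the size of the smallest finite automaton that simulates a given coin from a die with a fixed number of faces.
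\end{abstract}

\section{Introduction}

The transition probabilities of a stochastic model are often not known when the model is built. They may stand for failure rates that have yet to be measured, or for the biases of coins that a designer is free to choose. \emph{Parametric Markov chains} (pMCs) \cite{Daws,LMT} keep such quantities symbolic. Reachability probabilities then become rational functions of the parameters $x_1,\ldots,x_k$, and much of parametric model checking consists of computing these closed forms and reasoning about them.

The passage from chains to functions is well understood. Hutschenreiter, Baier and Klein \cite{HBK} showed that fraction-free Gaussian elimination computes the closed form in polynomial time for every fixed $k$. If the chain has $n$ states and linear transition probabilities, the result is a quotient of two determinants of degree at most $n$. Solvers based on state elimination \cite{HHZ} cancel common factors and return the reduced fraction.

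The opposite direction asks what the model can express, and at what cost. The degree is not the only obstacle. For instance,
\begin{equation}\label{eq:example}
  f(x_1,x_2)=\tfrac12\bigl((2x_1-1)^2+x_2\bigr)
\end{equation}
maps the open unit square to $(0,1)$, but no finite chain with linear transition probabilities on that square has $f$ as a reachability probability. The reason is that the two determinants are sums of products of transition probabilities, without any minus sign. Cancellation hides this structure. To realize a reduced fraction, one has to find a common factor that restores it, and the size of the chain is governed by the degree of that factor.

Versions of this problem have been posed in two communities. Winkler, Junges, P\'erez and Katoen \cite{WJPK} left open whether polynomials always have small pMCs. Mossel and Peres \cite{MP} proved that every rational function from $(0,1)$ to $(0,1)$ over $\Rat$ can be simulated by a finite automaton that reads tosses of a coin of unknown bias. They asked for the size of the smallest such automaton \cite[Problem~4.1]{MP}. They also stated that their theorem extends to several parameters \cite[Theorem~2.9]{MP}, but Paes Leme and Schneider \cite{PLS} recently gave a counterexample.

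\para{Contribution.}
We consider linear pMCs whose parameters range over an open polytope $X\subseteq\Real^k$ with $m$ facets. To a non-constant rational function $f\colon X\to(0,1)$ of degree $d$ we attach an \emph{angle} $\theta(f)$. It measures how close the complex solutions of $f=0$ and $f=1$ come to $X$, relative to their distance from the facets.

The first part of the paper (Section~\ref{sec:char}) shows that $f$ is a reachability probability if and only if $\theta(f)>0$, and that the least number of states then satisfies
\[
  \max\Bigl\{d,\ \frac{\pi}{2\theta(f)}\Bigr\}\ \leqslant\ \size(f)\ \leqslant\ (md)^{O(mk)}\cdot\theta(f)^{-3(k+1)} .
\]
For fixed $m$, in particular for a fixed number of independent coin biases, degree and angle thus determine the number of states up to a polynomial. The upper bound rests on a multiplier theorem (Theorem~\ref{thm:mult}) that is uniform in the coefficients, however many orders of magnitude they span. We deduce a characterization of expected accumulated weights, a corrected form of \cite[Theorem~2.9]{MP}, and an answer up to a polynomial to \cite[Problem~4.1]{MP} for dice with any fixed number of faces.

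The second part (Section~\ref{sec:compl}) concerns computation. Realizability of a reduced fraction is in P for fixed $k$ and $\forall\Real$-complete in general. In the worst case, the number of states is exponential for fixed $k$ and doubly exponential otherwise, already for polynomials. Finally, we show that for fixed $m$, a lower bound on a reachability probability that holds on all of $X$ with relative margin $\varepsilon$ can be certified by one linear program. Its numbers of variables and constraints are polynomial in the number of states and $1/\varepsilon$.

\para{Related work.}
The link between finite automata and quotients of forms with non-negative coefficients is due to Mossel and Peres \cite{MP}; Lemma~\ref{lem:rep} adapts it to polytopes. For a single variable, multipliers that remove negative coefficients go back to Poincar\'e and Meissner, and their degree can be bounded by the arguments of the roots, see Curtiss \cite{Curtiss}. That method splits the polynomial into linear and quadratic factors. It suffices for $k=1$, but is not available for several variables.

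There, P\'olya's theorem \cite{Polya} and Handelman's theorem for polytopes \cite{Han88} treat polynomials that are strictly positive on a \emph{closed} domain. The degree bound of Powers and Reznick \cite{PR} for P\'olya's theorem grows with the ratio of the largest coefficient to the minimum value, which is not bounded in terms of degree and angle. Handelman \cite{Han85} proved that a polynomial has a non-zero multiple with non-negative coefficients if and only if none of its restrictions to faces of its Newton polytope has a positive zero. Combined with the description of the closure of a coamoeba \cite{NS}, this gives the existence of the multiplier in Theorem~\ref{thm:mult}, without a degree bound. The bound is the main new ingredient here, and its proof does not use these results. We know of no earlier multivariate bound in terms of degree and angle alone.

Our multiplier is obtained by sampling an exponential spline in the sense of Dahmen and Micchelli \cite{DM}. Saddle-point integrals have been used before to prove that high powers of a fixed polynomial have positive coefficients, see, e.\,g., \cite{BE}. The step to arbitrary polytopes uses Wachspress coordinates \cite{Warren,JSWD}. Our doubly exponential example follows an idea of Fomin, Grigoriev and Koshevoy \cite{FGK} for subtraction-free circuits. The complexity of threshold problems for a \emph{given} pMC is studied in \cite{HBK,WJPK,JKPW}.

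\section{Preliminaries}\label{sec:prelim}

We assume familiarity with finite Markov chains and basic facts on polyhedra. Constants hidden in $O(\cdot)$ are absolute, except that they may depend on quantities declared to be fixed.

\para{Polynomials and forms.}
We write $x=(x_1,\ldots,x_k)$ for the parameters and $y=(y_1,\ldots,y_m)$ for auxiliary variables. For $a\in\Nat^m$ let $y^a=\prod_j y_j^{a_j}$ and $|a|=\sum_j a_j$. A \emph{linear function} is a polynomial of degree at most one, and a \emph{form} is a homogeneous polynomial. A \emph{positive form} is a non-zero form all of whose coefficients are non-negative.

\para{Parameter domain.}
Throughout, $k\geqslant1$ and
\[
  X=\{\xi\in\Real^k:\ \ell_1(\xi)>0,\ \ldots,\ \ell_m(\xi)>0\}
\]
is non-empty and bounded, with one linear function $\ell_j\in\Rat[x]$ for each facet. Thus $m>k$. As $X$ is bounded, some combination of the $\ell_j$ with positive coefficients is constant, so we may rescale them to have $\ell_1+\dots+\ell_m=1$. By Farkas' lemma, every linear function in $\Rat[x]$ that is positive on $X$ is then a non-negative rational combination of the $\ell_j$. For a form $A$ in $y$, we write $A(\ell)$ for the polynomial $A(\ell_1(x),\ldots,\ell_m(x))$. The main examples are the cube $(0,1)^k$, which models $k$ coins, and the simplex, which models a die with $m=k+1$ faces.

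\para{Linear parametric Markov chain.}
A \emph{linear pMC on $X$} is a tuple $\fM=(S,\sinit,E,\bfP)$ with a finite state set $S$, an initial state $\sinit$, edges $E\subseteq S\times S$, and linear functions $\bfP(s,t)\in\Rat[x]$. We require that $\bfP(s,t)$ is positive on $X$ if $(s,t)\in E$ and is zero otherwise. Moreover, $\sum_t\bfP(s,t)=1$ unless $s$ is a \emph{trap}, that is, has no outgoing edge. In the terminology of \cite{HBK}, all valuations in $X$ are admissible. For $T\subseteq S$, the probability $\Pr^{\fM}(\Diamond T)$ of reaching $T$ from $\sinit$ is a rational function of $x$.

The restriction to linear labels is what makes the inverse problem meaningful. With labels of arbitrary degree, the numerators of $f$ and $1-f$ could be scaled and written on two edges.

\para{Realizable functions.}
A function $f\in\Rat(x)$ is \emph{realizable} if $f=\Pr^{\fM}(\Diamond T)$ for a linear pMC $\fM$ on $X$ and some $T$. The least number of states of such a chain is $\size(f)$, which is $\infty$ if there is none. Constants are trivial, so we assume $f$ to be non-constant. Its \emph{reduced form} is
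\[
  f=\frac{f_1}{f_0+f_1}\qquad\text{with coprime } f_0,f_1\in\Int[x],
\]
and its \emph{degree} is $\max\{\deg f_0,\deg f_1\}$.

\para{Sectors and angles.}
For $0<\theta\leqslant\pi/2$ let
\[
  \Sigma_\theta=\{y\in(\Cplx\setminus\{0\})^m:\ |\arg y_j|<\theta\text{ for all }j\},\qquad
  X_\theta=\{z\in\Cplx^k:\ \ell(z)\in\Sigma_\theta\}.
\]
A polynomial in $\Real[x]$ is \emph{$\theta$-positive} if it is positive on $X$ and has no zero in $X_\theta$. The \emph{angle} $\theta(f)$ is the largest $\theta\leqslant\pi/2$ for which $f_0f_1$ is $\theta$-positive, and it is $0$ if there is no such $\theta$. If $\theta(f)>0$, then $f$ maps $X$ to $(0,1)$, and we choose the sign so that $f_0$ and $f_1$ are both $\theta(f)$-positive.

For $\theta<\pi/2$, every $z\in X_\theta$ satisfies
\begin{equation}\label{eq:sector}
  \Re z\in X\qquad\text{and}\qquad |\Im\ell_j(z)|<\tan\theta\cdot\ell_j(\Re z)\quad\text{for all }j .
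\end{equation}
So the sectors shrink to $X$ as $\theta\to0$. By compactness, $\theta(f)>0$ whenever $f_0f_1$ is positive on the closure of $X$. In contrast, the function \eqref{eq:example} vanishes at $\bigl((1+i\varepsilon)/2,\ \varepsilon^2\bigr)$ for every $\varepsilon\in(0,1)$, and hence has angle $0$.

\section{Characterization of the closed forms}\label{sec:char}

We first reduce the question about chains to one about positive forms. We then construct such forms on the orthant, and transfer the construction to $X$.

\para{Positive representations.}
A \emph{positive representation} of $f$ of degree $N$ is a pair of positive forms $A_0,A_1\in\Rat[y]$ of degree $N$ with
\[
  f=\frac{A_1(\ell)}{A_0(\ell)+A_1(\ell)} .
\]
Let $N(f)$ be the least degree of a positive representation, or $\infty$ if there is none.

\begin{lemma}\label{lem:rep}
The function $f$ is realizable if and only if $N=N(f)$ is finite. In that case
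\[
  N+2\ \leqslant\ \size(f)\ \leqslant\ 3+2N\tbinom{N+k}{k},\qquad
  \deg(f)\leqslant N,\qquad \theta(f)\geqslant\frac{\pi}{2N}.
\]
For $k=1$ we have $\size(f)\leqslant 3N+3$.
\end{lemma}

\begin{proof}
Let $f=\Pr^{\fM}(\Diamond T)$, and let $U$ be the set of states outside $T$ from which $T$ is reachable. Merge $T$ into a trap $\mathbf 1$ and the remaining states outside $U$ into a trap $\mathbf 0$. As $f$ is non-constant, both traps exist and $\sinit\in U$. A \emph{forest} is a map $\phi\colon U\to U\cup\{\mathbf0,\mathbf1\}$ without cycles, and its weight is $\prod_{s\in U}\bfP(s,\phi(s))$. By the matrix-tree theorem \cite{Chaiken}, \cite[Ch.~6, \S3]{FW}, the determinant of the linear equation system for the reachability probabilities on $U$ is the total weight of all forests. The numerator for $\sinit$ in Cramer's rule is the total weight of those in which $\sinit$ leads to $\mathbf 1$. Write each label as a non-negative combination of the $\ell_j$, and group the forests by the trap to which $\sinit$ leads. This gives a positive representation of degree $|U|\leqslant|S|-2$.

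Conversely, let $(A_0,A_1)$ have degree $N$. The polynomials of degree at most $N$ in $x$ form a space of dimension $\binom{N+k}{k}$. By Carath\'eodory's theorem for cones, we may therefore assume that each $A_i$ has at most that many terms. Scale the pair so that all its coefficients sum to one. The initial state of the chain selects a term $c\,y^a$ of $A_0$ or $A_1$ with probability $c$ and enters a path of $N$ states, one for each factor of $y^a$. At a factor $y_j$ the chain advances with probability $\ell_j$ and returns to $\sinit$ with probability $1-\ell_j$. The paths for $A_i$ end in the trap $\mathbf i$. One round reaches $\mathbf i$ with probability $A_i(\ell)$, so the chain realizes $f$.

For $k=1$ the paths can be shared. Let $c_{i,j}$ be the coefficient of $y_1^jy_2^{N-j}$ in $A_i$, and let $r_j=\sum_{i}\sum_{j'\geqslant j}c_{i,j'}$. Use states $u_j$ and $v_{i,j}$ for $0\leqslant j\leqslant N$, where $u_0=\sinit$ and $v_{i,0}=\mathbf i$. If $r_j>0$, then $u_j$ moves to $v_{i,N-j}$ with probability $c_{i,j}/r_j$ and to $u_{j+1}$ with probability $\ell_1r_{j+1}/r_j$. For $j>0$, the state $v_{i,j}$ moves to $v_{i,j-1}$ with probability $\ell_2$. All remaining probability goes to $u_0$. Again a round reaches $\mathbf i$ with probability $A_i(\ell)$.

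Finally, $f_1A_0(\ell)=f_0A_1(\ell)$ and coprimality imply that $f_i$ divides $A_i(\ell)$, which is non-zero because it is positive on $X$. Hence $\deg(f)\leqslant N$. On $\Sigma_{\pi/(2N)}$, every monomial of degree $N$ has positive real part. So $A_i(\ell)$, and with it $f_i$, has no zero in $X_{\pi/(2N)}$. Also $f_1/f_0=A_1(\ell)/A_0(\ell)$ is positive on $X$.
\end{proof}

On the cube, the $\ell_j$ are multiples of $x_i$ and $1-x_i$, and the paths can use the latter as labels. The general upper bound thus also holds for the \emph{simple} pMCs of \cite{WJPK,JKPW}.

\para{Multipliers on the orthant.}
It remains to bound $N(f)$ from above by degree and angle. P\'olya's multiplier, a power of $y_1+\dots+y_m$, cannot achieve this. For $\varepsilon>0$, the form $y_1^2-\varepsilon y_1y_2+\varepsilon^2y_2^2$ has no zero in $\Sigma_{\pi/6}$. Its product with $(y_1+y_2)^N$ contains $y_1y_2^{N+1}$ with coefficient $N\varepsilon^2-\varepsilon$, which is negative unless $N\geqslant1/\varepsilon$. The multiplier has to be adapted to all scales that occur among the coefficients.

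\begin{theorem}[Multiplier theorem]\label{thm:mult}
Let $m\geqslant2$, $d\geqslant1$ and $0<\theta\leqslant\pi/2$. Let $p\in\Real[y]$ be a form of degree $d$ that takes positive values on $\Real_{>0}^m$ and has no zero in $\Sigma_\theta$. Then there is a positive form $Q$ of degree at most $(md)^{O(m)}\theta^{-3}$ such that $pQ$ is a positive form. If $p$ has rational coefficients, then $Q$ can be chosen with rational coefficients.
\end{theorem}

The absence of zeros enters the proof only through the following estimates. Write $p=\sum_{b\in B}p_by^b$ with all $p_b\neq0$, and put
\[
  F(z)=p(e^{z_1},\ldots,e^{z_m})=\sum_{b\in B}p_be^{b\cdot z},\qquad
  \kappa=\frac1{\sin\theta},\qquad L=d\ln(1+2\kappa).
\]

\begin{lemma}\label{lem:growth}
Under the assumptions of Theorem~\ref{thm:mult}, the following holds for all $t,\omega\in\Real^m$.
\begin{enumerate}
\item[(a)] $|F(t+i\omega)|\leqslant e^LF(t)$, and $|p_b|e^{b\cdot t}\leqslant e^LF(t)$ for all $b\in B$.
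\item[(b)] If $|\omega|_\infty\leqslant 1/(4d\kappa)$, then $|F(t+i\omega)-F(t)|\leqslant0.3\,F(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j=e^{i\omega_j}-1$ and $\varepsilon=\max_j|u_j|\leqslant\min\{2,|\omega|_\infty\}$. Consider the univariate polynomial
\[
  g(\zeta)=p\bigl(e^{t_1}(1+\zeta u_1),\ldots,e^{t_m}(1+\zeta u_m)\bigr)/F(t).
\]
It has degree at most $d$, and $g(0)=1$. If $|\zeta|\varepsilon<\sin\theta$, the argument of $p$ lies in $\Sigma_\theta$, so $g(\zeta)\neq0$. Hence $g(\zeta)=\prod_{j=1}^d(1+\alpha_j\zeta)$ with $|\alpha_j|\leqslant\kappa\varepsilon$. For $g(1)=F(t+i\omega)/F(t)$ this yields
\[
  |g(1)|\leqslant(1+\kappa\varepsilon)^d\qquad\text{and}\qquad|g(1)-1|\leqslant(1+\kappa\varepsilon)^d-1 .
\]
The first claim of (a) follows, and so does (b), because $e^{1/4}<1.3$. The second claim of (a) holds since $p_be^{b\cdot t}$ is a Fourier coefficient of the periodic function $\omega\mapsto F(t+i\omega)$.
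\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Multiplying $p$ by $y_1+\dots+y_m$ preserves the assumptions, raises $d$ by one, and gives the Newton polytope dimension $m-1$. So we may assume that $B$ spans $\Real^m$. Let $r=|B|\leqslant(d+1)^m$ and
\[
  G=L+r+\ln(10r),\qquad R=\lceil1000\,m^2d^m\kappa G\rceil,\qquad
  K=\lceil8G+12m\ln R\rceil,\qquad J=R^2K .
\]
We have $8G+1\leqslant R/2$ and $12m\ln R\leqslant12m\sqrt R\leqslant R/2$. Thus $K\leqslant R$, and
\[
  \max\{r,\,2m+4\}\ \leqslant\ R^2\ \leqslant\ J\ \leqslant\ R^3 .
\]
Both $G$ and $K$ are at most $(md)^{O(m)}\ln(3\kappa)$, so
$dJ\leqslant(md)^{O(m)}\kappa^2\ln^3(3\kappa)\leqslant(md)^{O(m)}\theta^{-3}$.
We construct $Q$ of degree $d(J-1)$.

\smallskip\noindent\emph{Step 1: the multiplier.}
Let $\mu$ be the image of the measure
\[
  \prod_{b\in B}|p_b|^{\nu_b}\,\frac{\nu_b^{J-1}}{(J-1)!}\,d\nu_b\quad\text{on }\Real_{>0}^B
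  \qquad\text{under the map}\qquad \nu\mapsto\sum_{b\in B}\nu_b\,b .
\]
It is supported on the cone $C\subseteq\Real^m_{\geqslant0}$ generated by $B$. Put
\[
  \gamma_b=\gamma_b(t)=-\ln|p_b|-b\cdot t,\qquad
  \Gamma=\{t\in\Real^m:\ \gamma_b(t)>0\text{ for all }b\in B\}.
\]
Then $|p_b|e^{b\cdot t}=e^{-\gamma_b}$. The set $\Gamma$ contains every $t$ with sufficiently negative coordinates. For $t\in\Gamma$ and $\omega\in\Real^m$, integrating over each $\nu_b$ gives
\[
  \int e^{(t+i\omega)\cdot a}\,\mu(da)=\prod_{b\in B}(\gamma_b-i\,b\cdot\omega)^{-J}.
\]
Write $\zeta_b=b\cdot\omega/\gamma_b$ and $\|\omega\|^2=\sum_b\zeta_b^2$. This is a Euclidean norm on $\Real^m$, depending on $t$, because $B$ spans $\Real^m$. As $\prod_b(1+\zeta_b^2)\geqslant1+\|\omega\|^2$ and $J>m$, the transform above is integrable in $\omega$. By Fourier inversion, $\mu$ has a continuous density $q\geqslant0$, and for every $t\in\Gamma$,
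\begin{equation}\label{eq:inv}
  q(a)=(2\pi)^{-m}\int_{\Real^m}e^{-(t+i\omega)\cdot a}\prod_{b\in B}(\gamma_b-i\,b\cdot\omega)^{-J}\,d\omega .
\end{equation}
By continuity, $q$ vanishes outside the interior $C^\circ$ of $C$. Define
\[
  Q=\sum_{a\in\Nat^m,\ |a|=d(J-1)}q(a)\,y^a .
\]
For $a\in\Nat^m$ with $|a|=dJ$, the coefficient of $y^a$ in $pQ$ is $c_a=\sum_bp_b\,q(a-b)$. If $a\notin C^\circ$, then no $a-b$ lies in $C^\circ$, and $c_a=0$. We show that $c_a>0$ if $a\in C^\circ$. Such a point $a$ exists, since $J\geqslant r$ and we can add up $J$ elements of $B$ using each at least once. In particular, it will follow that $Q\neq0$.

\smallskip\noindent\emph{Step 2: the choice of $t$.}
Fix $a\in C^\circ$ with $|a|=dJ$, and write $a=\sum_b\lambda_bb$ with all $\lambda_b>0$. The affine map $t\mapsto(\gamma_b)_{b\in B}$ is injective, so the function $\sum_b(\lambda_b\gamma_b-J\ln\gamma_b)$ has compact sublevel sets in $\Gamma$. From now on, $t$ is a point where it is minimal. The gradient vanishes there, which means
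\begin{equation}\label{eq:saddle}
  a=J\sum_{b\in B}b/\gamma_b .
\end{equation}
Summing the coordinates gives $\sum_b1/\gamma_b=1$. So $\gamma_b\leqslant r$ for some $b$, and Lemma~\ref{lem:growth}(a) yields
\begin{equation}\label{eq:low}
  F(t)\geqslant e^{-L-r}.
\end{equation}
By \eqref{eq:saddle} we have $\omega\cdot a=J\sum_b\zeta_b$. Inserting \eqref{eq:inv} into the formula for $c_a$ therefore shows that $c_a$ is a positive multiple of
\[
  I=\int_{\Real^m}\varphi(\omega)\chi(\omega)\,d\omega,\qquad\text{where}\quad
  \varphi(\omega)=\frac{F(t+i\omega)}{F(t)},\quad
  \chi(\omega)=\prod_{b\in B}\Bigl(\frac{e^{-i\zeta_b}}{1-i\zeta_b}\Bigr)^{J}.
\]

\smallskip\noindent\emph{Step 3: if $\|\omega\|\leqslant1/R$, then $|\varphi(\omega)-1|\leqslant1/2$.}
Such an $\omega$ can have arbitrarily large coordinates, because the $\gamma_b$ are not bounded. We replace it by a short vector that acts in the same way on the large terms of $F$.

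Let $B_0=\{b\in B:\gamma_b\leqslant G\}$. For $b\in B_0$ we have $|b\cdot\omega|\leqslant G/R$. Choose a basis $b_1,\ldots,b_h\in B_0$ of the span of $B_0$, and $h$ coordinates on which these vectors form a non-singular matrix. Let $\omega'$ be the vector supported on these coordinates with $b_j\cdot\omega'=b_j\cdot\omega$ for all $j$. Then $b\cdot\omega'=b\cdot\omega$ for all $b\in B_0$. The determinant of the matrix is a non-zero integer. Its rows have Euclidean length at most $d$, so by Hadamard's inequality its cofactors are at most $d^{h-1}$ in absolute value. Cramer's rule gives
\[
  |\omega'|_\infty\leqslant m\,d^{m-1}G/R\leqslant 1/(4d\kappa).
\]
Hence $|\varphi(\omega')-1|\leqslant0.3$ by Lemma~\ref{lem:growth}(b). Only terms outside $B_0$ distinguish $\omega$ from $\omega'$, so by \eqref{eq:low},
\[
  |\varphi(\omega)-\varphi(\omega')|\leqslant\frac{2re^{-G}}{F(t)}\leqslant 2re^{L+r-G}=0.2 .
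\]

\smallskip\noindent\emph{Step 4: the integral is positive.}
Let $V$ be the volume of the unit ball of $\|\cdot\|$. We have $|\chi|=\prod_b(1+\zeta_b^2)^{-J/2}$, and $\chi$ has argument $J\sum_b(\arctan\zeta_b-\zeta_b)$. Thus
\[
  e^{-J\|\omega\|^2/2}\leqslant|\chi(\omega)|\leqslant(1+\|\omega\|^2)^{-J/2},\qquad
  |\arg\chi(\omega)|\leqslant J\|\omega\|^3/3 .
\]
For $\|\omega\|\leqslant1/R$, the bound $J\leqslant R^3$ and Step~3 give
$\Re(\varphi\chi)\geqslant(\cos\frac13-\frac12)|\chi|\geqslant0.44\,|\chi|$.
This region contains the ball of radius $J^{-1/2}$, on which $|\chi|\geqslant e^{-1/2}>0.6$. Therefore
\[
  \Re\int_{\|\omega\|\leqslant1/R}\varphi\chi\,d\omega\ \geqslant\ \tfrac14\,VJ^{-m/2}.
\]
On the rest of $\Real^m$ we use $|\varphi|\leqslant e^L$ and the identity $\int_{\Real^m}(1+\|\omega\|^2)^{-(m+2)/2}d\omega=V$. Since $J-m-2\geqslant J/2$ and $\ln(1+R^{-2})\geqslant R^{-2}/2$,
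\[
  \int_{\|\omega\|>1/R}|\varphi\chi|\,d\omega
  \leqslant e^L(1+R^{-2})^{-J/4}\,V
  \leqslant e^{L-K/8}\,V
  \leqslant e^{L-G}R^{-3m/2}\,V
  \leqslant\tfrac1{10}\,VJ^{-m/2}.
\]
The number $I$ is real, so $I>0$ and $c_a>0$.

Finally, consider the conditions that a form $Q$ of given degree has non-negative coefficients with sum one and that $pQ$ has non-negative coefficients. If $p$ is rational, they form a rational linear system. It has a real solution, and hence a rational one.
\end{proof}

\para{From the orthant to polytopes.}
Unless $X$ is a simplex, the $\ell_j$ are linearly dependent, and a polynomial on $X$ has many extensions to the orthant. We need one that has no zeros in a sector. It is provided by Wachspress coordinates \cite{Warren}, whose construction we recall from \cite{JSWD}. Below, $v$ ranges over the vertices of the closure $\overline X$.

\begin{lemma}\label{lem:wach}
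There are positive forms $W_v\in\Rat[y]$ of degree $m-k$ with $\sum_vW_v(\ell)\,(v-x)=0$.
\end{lemma}

\begin{proof}
Write $\ell_j(x)=c_j-u_j\cdot x$. Triangulate the normal cone at $v$, which is generated by the $u_j$ with $\ell_j(v)=0$, into simplicial cones given by $k$-element sets $\sigma$ of such indices. Put
\[
  W_v=\sum_\sigma|\det(u_j)_{j\in\sigma}|\prod_{j\notin\sigma}y_j .
\]
For $\xi\in X$, the polar of $\overline X-\xi$ has the vertices $u_j/\ell_j(\xi)$. Its facet $\Phi_v$ dual to $v$ has outer normal $v-\xi$ and distance $1/|v-\xi|$ from the origin. Computing the volume of the pyramid over $\Phi_v$ with apex $0$ in two ways gives
\[
  \frac{W_v(\ell(\xi))}{k!\,\prod_j\ell_j(\xi)}=\frac{\operatorname{vol}_{k-1}(\Phi_v)}{k\,|v-\xi|}.
\]
The outer unit normals of a polytope, weighted by the volumes of the facets, sum to zero. So the claimed identity holds on $X$, and therefore as an identity of polynomials.
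\end{proof}

\begin{theorem}[Multiplier theorem for polytopes]\label{thm:poly}
Let $p\in\Rat[x]$ be $\theta$-positive and of degree at most $d$, where $d\geqslant1$. Then there are positive forms $A,Q\in\Rat[y]$ of the same degree, at most $(md)^{O(m)}\theta^{-3}$, with $p\cdot Q(\ell)=A(\ell)$.
\end{theorem}

\begin{proof}
Let $W=\sum_vW_v$ and $\rho(y)=\sum_vW_v(y)\,v/W(y)$. By Lemma~\ref{lem:wach}, $\rho(\ell(x))=x$. Moreover,
\[
  \ell_j(\rho(y))=\frac{\sum_v\ell_j(v)\,W_v(y)}{W(y)}
\]
is a quotient of two positive forms of degree $m-k$. On $\Sigma_{\theta/(2m)}$, both are non-zero with argument less than $\theta/2$ in absolute value. So $\rho$ maps $\Sigma_{\theta/(2m)}$ into $X_\theta$, and it maps $\Real^m_{>0}$ into $X$. Consequently $\tilde p=W^d\cdot(p\circ\rho)$ is a form of degree $d(m-k)$ that satisfies the assumptions of Theorem~\ref{thm:mult} with angle $\theta/(2m)$. Let $\tilde Q$ be the resulting multiplier. As $\tilde p(\ell)=W(\ell)^d\,p$, we can take $A=\tilde p\,\tilde Q$ and $Q=W^d\tilde Q$.
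\end{proof}

\para{Reachability probabilities.}
We can now prove the main result.

\begin{theorem}[Realizability and number of states]\label{thm:main}
Let $f\in\Rat(x)$ be non-constant of degree $d$. Then $f$ is a reachability probability of a linear pMC on $X$ if and only if $\theta(f)>0$. In that case, with $\theta=\theta(f)$,
\[
  \max\Bigl\{d,\frac{\pi}{2\theta}\Bigr\}\leqslant N(f)\leqslant(md)^{O(m)}\theta^{-3}
  \qquad\text{and}\qquad
  N(f)<\size(f)\leqslant(md)^{O(mk)}\theta^{-3(k+1)} .
\]
For fixed $m$, the quantities $\size(f)$ and $d+1/\theta$ are thus bounded by polynomials in each other.
\end{theorem}

\begin{proof}
Necessity and the lower bounds are part of Lemma~\ref{lem:rep}. If $\theta>0$, Theorem~\ref{thm:poly} gives $f_iQ_i(\ell)=A_i(\ell)$ for $i=0,1$. Then $(A_0Q_1,\,A_1Q_0)$ is a positive representation of $f$ of degree $(md)^{O(m)}\theta^{-3}$. Lemma~\ref{lem:rep} turns it into a chain of the stated size.
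\end{proof}

An exponential dependence on the dimension cannot be avoided. On the cube, consider the multi-affine polynomials with rational values in $(0,1)$ at the $2^k$ vertices. They have positive representations of degree $k$, so $d\leqslant k$ and $\theta\geqslant\pi/(2k)$. Chains with $n$ states depend on at most $(k+1)n^2$ coefficients. The vectors of vertex values that they realize therefore lie in a semialgebraic set of at most that dimension. Some of these polynomials thus need $n\geqslant\sqrt{2^k/(k+1)}$.

\para{Expected accumulated weights.}
If states carry rational weights of either sign, only the poles matter.

\begin{corollary}
A function in $\Rat(x)$ is the expected accumulated weight until reaching $T$, in some linear pMC on $X$ with rational state weights where $T$ is reached almost surely from all states, if and only if its reduced denominator has no zero in $X_\theta$ for some $\theta>0$.
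\end{corollary}

\begin{proof}
By Cramer's rule, the reduced denominator of such an expectation divides the determinant from the proof of Lemma~\ref{lem:rep}. That determinant is a positive form in $\ell$, so it has no zero in some sector.

Conversely, the denominator is $\theta$-positive up to sign. By Theorem~\ref{thm:poly}, the function equals $g/A(\ell)$ for a polynomial $g$ and a positive form $A$. The $\ell_j$ span the linear functions and sum to one. So $g=A_+(\ell)-A_-(\ell)$ for positive forms $A_+,A_-$, and we may assume that all three forms have the same degree. Use the rounds of Lemma~\ref{lem:rep} with three outcomes. The paths for $A$ lead to $T$. Those for $A_\pm$ lead back to $\sinit$ through a state of weight $\pm1$. All other weights are zero. The expected accumulated weight is $(A_+(\ell)-A_-(\ell))/A(\ell)$.
\end{proof}

\para{Finite automata reading a die.}
Let $X$ be the simplex, with $\ell=(x_1,\ldots,x_k,1-x_1-\dots-x_k)$. The model of \cite{MP} is a deterministic finite automaton that reads independent rolls of a die with face probabilities $\ell_j$ and almost surely halts with output $0$ or $1$. It \emph{simulates} $f$ if the output is $1$ with probability $f$. Let $\aut(f)$ be the least number of states of such an automaton. Rational constants are not available for free in this model, so the largest bit length $h$ of a coefficient of $f_0$ or $f_1$ also plays a role.

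\begin{corollary}\label{cor:aut}
A non-constant $f\in\Rat(x)$ can be simulated by a finite automaton if and only if $\theta(f)>0$. For every number $m$ of faces there is a constant $c$ such that all these functions satisfy
\[
  H/c\ \leqslant\ \aut(f)\ \leqslant\ cH^c,\qquad\text{where } H=\deg(f)+h+1/\theta(f).
\]
\end{corollary}

\begin{proof}
An automaton with $n$ states is a linear pMC, so Lemma~\ref{lem:rep} bounds $\deg(f)$ and $1/\theta(f)$ by $n$. Its forest polynomials $A_0,A_1$ have integer coefficients with sum at most $m^n$. The absolute values of the coefficients of $A_i(\ell)$ therefore sum to at most $m^{2n}$. As $f_i$ divides $A_i(\ell)$ in $\Int[x]$, Mahler's inequalities \cite{Mahler} bound its coefficients by $2^{kn}m^{2n}$. Hence $h=O(n)$.

Conversely, let $\theta(f)>0$. Then $N=N(f)$ is polynomial in $H$ by Theorem~\ref{thm:main}. Up to scaling, the positive representations of degree $N$ are the rational solutions of the linear program
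\begin{equation}\label{eq:lp}
  f_0A_1(\ell)=f_1A_0(\ell),\qquad\text{the coefficients of $A_0,A_1$ are non-negative with sum one.}
\end{equation}
This program has size polynomial in $H$. A basic solution yields a representation with integer coefficients of sum at most $2^e$, where $e$ is polynomial in $H$.

Assign to the terms consecutive intervals of integers whose lengths are the coefficients. The automaton selects a term by generating a uniform $e$-bit number, most significant bit first, and restarts if the number lies in no interval. Until the interval is determined, the bits read so far are a prefix of an endpoint, so $O(e)$ states per term suffice. A fair bit takes a constant number of states, by von Neumann's trick applied to the event that the first face shows. The automaton then follows the path for the selected term as in Lemma~\ref{lem:rep}.
\end{proof}

\section{Complexity of realization and certification}\label{sec:compl}

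We turn to the following computational problems.
\begin{center}
\begin{tabular}{ll}
(Real) & Given $X$ and $f$, is $f$ realizable?\\[0.5ex]
(Synth) & Given $X$ and a realizable $f$, construct a small chain for it.\\[0.5ex]
(Cert) & Given $\fM$, $T$ and $c$, certify that $\Pr^{\fM}(\Diamond T)>c$ holds on all of $X$.
\end{tabular}
\end{center}
The polytope is given by the $\ell_j$. The function is given by $f_0$ and $f_1$, which are assumed to be coprime, as sums of monomials with binary coefficients and unary exponents. We write $\beta$ for the length of this input and $d$ for the degree of $f$.

\para{A fixed number of parameters.}
For $\tau>0$, let $Z(\tau)$ be the statement
\[
  \exists z\in\Cplx^k:\quad f_0(z)f_1(z)=0\ \wedge\ \bigwedge_{j}|\Im\ell_j(z)|<\tau\Re\ell_j(z).
\]
It is an existential formula in $2k$ real variables, and says that $f_0f_1$ has a zero in $X_{\arctan\tau}$. By Theorem~\ref{thm:main}, $f$ is realizable if and only if $f_0f_1>0$ on $X$ and $Z(\tau)$ fails for some $\tau>0$.

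\begin{theorem}[(Real) and (Synth) in fixed dimension]\label{thm:fixed}
For fixed $k$, problem (Real) is in P. For fixed $m$, a chain with $O(\size(f)^{k+1})$ states for a realizable $f$ is computable in time polynomial in $\beta+1/\theta(f)$. For $k=1$, it has at most $3\size(f)$ states.
\end{theorem}

\begin{proof}
The criterion above is a sentence of the theory of the reals with a fixed number of variables. Such sentences are decidable in polynomial time \cite[Ch.~14]{BPR}. For (Synth), solve \eqref{eq:lp} for $N=1,2,\ldots$ until it is feasible. This happens at $N=N(f)$, which is polynomial in $d+1/\theta(f)$ by Theorem~\ref{thm:main}. Now apply the constructions of Lemma~\ref{lem:rep}, and use $N(f)\leqslant\size(f)-2$.
\end{proof}

\para{The number of states in the worst case.}
Quantifier elimination \cite[Theorem~14.16]{BPR} describes the set $\{\tau>0:Z(\tau)\}$ by sign conditions on univariate integer polynomials with coefficients of bit length $\beta(2d)^{O(k)}$. If $0<\theta(f)<\pi/2$, then $\tan\theta(f)$ is the infimum of this set, and hence a non-zero root of one of these polynomials. Cauchy's root bound gives
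\begin{equation}\label{eq:gap}
  \theta(f)=0\qquad\text{or}\qquad\theta(f)\geqslant2^{-\beta(2d)^{O(k)}} .
\end{equation}
The next theorem shows in particular that realizable polynomials need not have small chains, even if cycles are allowed, cf.~\cite[Section~9]{WJPK}.

\begin{theorem}[Worst-case size]
Every realizable $f$ has $\size(f)\leqslant2^{2^{\operatorname{poly}(\beta)}}$, and $\size(f)\leqslant2^{\operatorname{poly}(\beta)}$ if $k$ is fixed. Conversely, for every $j\geqslant1$ there are
\begin{enumerate}
\item[(a)] a realizable quadratic polynomial on $(0,1)$ with $\beta=O(j)$ that needs at least $2^j$ states, and
\item[(b)] a realizable quartic polynomial on $(0,1)^{j+1}$ with $\beta=\operatorname{poly}(j)$ that needs at least $2^{2^{j-1}}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and \eqref{eq:gap}. For (a) and (b) take, respectively,
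\[
  \frac{(2x_0-1)^2+4^{-j}}2,\qquad
  \frac1{j+3}\Bigl((2x_0-1)^2+\bigl(x_1-\tfrac12\bigr)^2+\sum_{l=1}^{j-1}(x_{l+1}-x_l^2)^2+x_j^2\Bigr).
\]
Both map the closed cube into $(0,1)$, so they have positive angle and are realizable. The first vanishes at $x_0=(1+i\varepsilon)/2$ with $\varepsilon=2^{-j}$. The second vanishes at $x_l=2^{-2^{l-1}}$ for $1\leqslant l\leqslant j$ and $x_0=(1+i\varepsilon)/2$ with $\varepsilon=2^{-2^{j-1}}$. In both cases the angle is at most $\varepsilon$, so more than $1/\varepsilon$ states are needed.
\end{proof}

\para{An arbitrary number of parameters.}
The class $\exists\Real$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\Real$ consists of their complements. Realizability is hard even if the range of the function is known to be correct.

\begin{theorem}[(Real), general case]
Problem (Real) is $\forall\Real$-complete. It is $\forall\Real$-hard already for polynomials of degree four that map the open cube into $(0,1)$.
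\end{theorem}

\begin{proof}
By \eqref{eq:gap}, it suffices to check that $f_0f_1>0$ on $X$ and that $Z(\tau)$ fails for one number $\tau=2^{-2^{\operatorname{poly}(\beta)}}$. This number is defined by polynomially many squarings. With auxiliary variables for the real and imaginary parts of intermediate results, we obtain a universal sentence of polynomial length.

It is $\exists\Real$-hard to decide whether given quadratic polynomials over $\Rat$ have a common zero in the closed unit ball \cite{Schaefer}. Add a slack variable and the equation of the unit sphere, take the sum of the squares of all polynomials, and substitute $4x_l-2$ for the $l$-th variable. This gives a non-constant quartic $g\geqslant0$ all of whose real zeros lie in the open cube, and which has a real zero if and only if the instance is solvable. With a new parameter $x_0$, let $f=(g+x_0)/c$, where $c$ is two plus the sum of the absolute values of the coefficients of $g$. Then $f$ maps the open cube into $(0,1)$.

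If $g$ has no real zero, then $f$ maps the closed cube into $(0,1)$ and is realizable. If $g(\xi)=0$, choose a real direction $u$ such that $\zeta\mapsto g(\xi+\zeta u)$ is non-constant. For $\varepsilon>0$ there are complex $\zeta_\varepsilon$ with $g(\xi+\zeta_\varepsilon u)=-\varepsilon$ and $\zeta_\varepsilon\to0$ as $\varepsilon\to0$. The points $(\varepsilon,\ \xi+\zeta_\varepsilon u)$ are zeros of $f$. Since $\xi$ is an interior point, they enter every sector. So $\theta(f)=0$, and $f$ is not realizable.
\end{proof}

\para{Certificates for threshold properties.}
Let $\fM$ be a linear pMC on $X$ with $n$ states and non-constant $f=\Pr^{\fM}(\Diamond T)$. Write $f=D_1/D$ with the two determinants from the proof of Lemma~\ref{lem:rep}. Fraction-free Gaussian elimination computes them without any gcd-computation \cite{HBK}. For rational $c>0$, an identity
\begin{equation}\label{eq:cert}
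  (D_1-cD)\cdot Q(\ell)=A(\ell)\qquad\text{with positive forms }A,Q\in\Rat[y]
\end{equation}
proves that $f>c$ on all of $X$. For a given degree, finding $A$ and $Q$ is a linear program. The degree that is needed can be bounded independently of $c$ and of how small the transition probabilities are, and $D$ may vanish on the boundary of $X$.

\begin{theorem}[Linear certificates for (Cert)]
Let $0<\varepsilon\leqslant1$ and suppose that $f\geqslant(1+\varepsilon)c$ on $X$. Then \eqref{eq:cert} has a solution of degree at most $(mn)^{O(m)}\varepsilon^{-3}$. For fixed $m$, the linear program has $\operatorname{poly}(n,1/\varepsilon)$ variables and constraints.
\end{theorem}

\begin{proof}
Let $p=D_1-cD$ and $\tan\theta=\varepsilon/(4n)$. Take $z\in X_\theta$ and $\xi=\Re z$. By \eqref{eq:sector}, each $\ell_j(z)$ differs from $\ell_j(\xi)$ by a relative error below $\varepsilon/(4n)$. Both $D_1$ and $D$ are positive forms of degree at most $n$ in $\ell$. Their relative errors are therefore at most $e^{\varepsilon/4}-1<\varepsilon/3$. As $(f-c)/(f+c)\geqslant\varepsilon/3$ on $X$, we get
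\[
  |p(z)-p(\xi)|<\frac\varepsilon3\,\bigl(f(\xi)+c\bigr)D(\xi)\leqslant\bigl(f(\xi)-c\bigr)D(\xi)=p(\xi).
\]
So $p$ is $\theta$-positive, and Theorem~\ref{thm:poly} applies with $d=n$.
\end{proof}

\section{Conclusion}

We have determined which closed forms belong to linear parametric Markov chains on a polytope. Apart from having the right range, a reachability probability is constrained only by a zero-free complex sector. For a fixed number of facets, the angle of this sector and the degree determine the number of states up to a polynomial. The multiplier theorem behind this result also gives the size of finite automata that simulate coins from dice, again up to a polynomial, and it bounds the degree of linear certificates for threshold properties that hold with a relative margin.

Several quantitative questions remain. We have not determined the optimal exponent of $1/\theta$, nor the complexity of finding a chain or automaton of exactly minimal size. We also do not know whether the bound of Theorem~\ref{thm:main} can be made polynomial in the number of facets when only the number of parameters is fixed.

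\end{document}
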